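# Universality results on the likelihood of stationary Gaussian process models

Claude

*Autonomous unpublished manuscript*

## Abstract

Paninski stated that the likelihood of a supervised Gaussian process model is log-concave in suitably chosen covariance parameters, for all data, and left the unsupervised case open. We show that no property of this kind holds, in any parameterization. Take any compact, identifiable family of stationary kernels on $\mathbb R^d$ with uniform polynomial decay of order greater than $d-1$. Then every continuous function of the kernel parameters is, up to additive constants, a uniform limit of log-likelihoods. This holds in regression when the noise level and a constant mean are maximized out. It also holds at every sufficiently large known noise level in regression, classification, and binned point process and density estimation. The inputs and bin weights are chosen as part of the data. For Ornstein-Uhlenbeck regression on the real line we allow any positive noise level, at the price of rescaling the log-likelihood.

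## Introduction

The kernel of a Gaussian process model is usually selected by maximizing the marginal likelihood, so it is useful to know what shapes this function can have. Paninski (1) used Prékopa's theorem (2) to obtain log-concavity of predictive densities, and of the likelihood as a function of the prior mean. Proposition 2 of (1) also asserts log-concavity in certain covariance parameters for regression and classification. The corresponding question for density and intensity estimation is raised there but not settled.

Here we ask how much of this program can be carried out for the covariance, allowing other kernels, other parameterizations, and properties weaker than log-concavity. We answer by finding the closure of the set of log-likelihoods, modulo constants. For identifiable, decaying stationary kernels, with the noise level either estimated or allowed to be large, the closure consists of *all* continuous functions of the kernel parameters. In particular, the covariance assertion of (1) is false, and so is its unsupervised analogue.

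The proof has two main steps. A quadrature identity lets us cancel the determinant term in the likelihood by adding more data. A combinatorial lemma about spiral walks on the integers then shows that the remaining terms span every polynomial in the values of the kernel.

## Multimodality background

It is well known that Gaussian process likelihoods can have several local maxima. Examples and simulations appear in spatial statistics (3–5) and machine learning (6), and the resulting optimization difficulties are still studied empirically (7). Rigorous results include counts of the complex critical points in particular variance component models (8), and the ill-posedness of length-scale estimation from noiseless data (9). These works exhibit specific failures. We know of no earlier description of the functions that can occur as likelihoods.

The closest result in spirit is that of Czarnecki et al. (10): every smooth low-dimensional pattern appears approximately in some section of the loss surface of a large enough neural network. In that result the model and the section depend on the pattern. In ours the kernel family is fixed in advance and may have only one or two parameters, and the approximation holds on the whole given parameter set.

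We use two familiar ideas from elsewhere. One is the expansion of a Gaussian covariance as a sum over walks (11). The other is that many weak observations act like one Gaussian observation, as in local asymptotic normality (12). We prove the forms that we need.

## Gaussian process methods background

The input space $X$ is $\mathbb R^d$ or $\mathbb Z^d$, and the parameter set $\Theta$ is a compact metric space. Under $\theta\in\Theta$, $G$ is a centered real Gaussian process with stationary covariance $k_\theta(t-t')$. We call the family *admissible* if:

1. $k_\theta(t)$ is jointly continuous in $(\theta,t)$, and $k_\theta(0)>0$;
2. distinct values of $\theta$ give distinct kernels;
3. $\sup_\theta|k_\theta(t)|=O(|t|^{-\gamma})$ as $|t|\to\infty$, for some $\gamma>d-1$.

The Matérn and squared exponential families are admissible when the amplitude, the coordinate length scales and the Matérn smoothness range over a compact set of positive values.

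We consider the four applications in (1). Each has a noise level $\sigma>0$, which sets how weakly a single observation depends on $G$. In each, $L(\theta)$ is the likelihood of the data with $G$ integrated out.

**Density estimation:** The sample space is a finite set of bins $t_1,\dots,t_m\in X$, with base probabilities $w_i>0$. The observations are i.i.d. with density $1+G(t_i)/\sigma$ relative to $w$. As in (1), $G$ is conditioned so that this density is normalized and nonnegative.

**Point process intensity estimation:** Bin $t_i$ has exposure $w_i>0$. Given $G$, the counts are independent Poisson variables with means $w_if(G(t_i)/\sigma)$, where either $f(x)=e^x$ or $f(x)=(1+x)_+$.

**Regression:** We observe $y_j=G(t_j)+\sigma\xi_j$, with i.i.d. standard normal $\xi_j$ independent of $G$. Inputs may be repeated.

**Classification:** We observe only $y_j=1(G(t_j)+\sigma\xi_j>0)$.

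A *data set* includes its design, that is, the inputs or the bins and their weights.

## Results

Our main result covers all four applications.

**Proposition 1 (Universality).** *Fix an admissible family, a continuous $F:\Theta\to\mathbb R$, and $\epsilon>0$. In each of the four models, for every sufficiently large $\sigma$, there are a finite data set and a constant $c$ such that*

$$\sup_{\theta\in\Theta}\,|\log L(\theta)-c-F(\theta)|<\epsilon .$$

The log-likelihood is not rescaled here, so the result applies directly to posteriors. For any prior on $\Theta$, every probability measure absolutely continuous with respect to that prior is a total variation limit of posteriors, with $\sigma$ allowed to grow. Indeed, its density can be approximated in $L^1$ by densities of the form $e^F$.

In regression the noise level is usually estimated, and then no condition on it is needed.

**Proposition 2 (Estimated mean and noise).** *Fix an admissible family, and consider the model $y_j=\mu+G(t_j)+\sigma\xi_j$. Let $L^*(\theta)$ be the likelihood maximized over $\mu\in\mathbb R$ and $\sigma>0$. For every continuous $F$ and every $\epsilon>0$, there are a finite data set and a constant $c$ with $\sup_\theta|\log L^*(\theta)-c-F(\theta)|<\epsilon$.*

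To see what these results imply for optimization, choose finitely many disjoint closed balls in $\Theta$. Let $F$ have a peak of a different height in each and vanish outside their interiors. For small $\epsilon$, the likelihood has a local maximum inside every ball, with the heights in the prescribed order. Local maxima survive homeomorphic reparameterization and strictly increasing transformations of $L$. A fixed continuous penalty does not help, since it can be absorbed into $F$. Restricting to a curve of kernels does not help either, since compact subfamilies are again admissible.

The main example in (1) is the Ornstein-Uhlenbeck family, parameterized by the coefficients of its whitening operator:

$$k_\theta(t)=\frac{1}{2\theta_1\theta_2}\,e^{-\theta_1|t|/\theta_2}.$$

This is admissible on any compact rectangle in $(0,\infty)^2$. Taking $F$ nonconcave therefore contradicts the covariance assertion of (1), for both regression and classification. The argument there needs the set $\{(\theta,x):x\in(\sum_k\theta_kK_k)U\}$ to be convex, for fixed matrices $K_k$ and a convex set $U$. This fails in general, because $x$ depends bilinearly on $\theta$ and on the point of $U$.

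The four models depend on the process only through $G/\sigma$, once regression outputs are divided by $\sigma$. So if the amplitude is a free parameter, the landscapes of Proposition 1 occur at any fixed noise level, in a region of small amplitude. For Ornstein-Uhlenbeck regression we can fix the region as well.

**Proposition 3 (Fixed noise).** *Consider regression on $X=\mathbb R$ with any fixed $\sigma>0$ and $k_\theta(t)=ve^{-\beta|t|}$, where $\theta=(v,\beta)$ ranges over a compact set $\Theta\subset(0,\infty)^2$. For every continuous $F$ and every $\epsilon>0$, there are a finite data set and constants $a>0$ and $c$ with $\sup_\theta|a\log L(\theta)-c-F(\theta)|<\epsilon$.*

Identifiability is clearly necessary in Proposition 1. Three regression examples show that decay, stationarity and large noise cannot simply be dropped.

**Decay:** For the constant kernel $k_v\equiv v$ and $N$ observations with average $\bar y$,

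$$\log L=c-\tfrac12\log(\sigma^2+Nv)-\frac{N\bar y^2}{2(\sigma^2+Nv)},$$

which is always unimodal in $v$.

**Stationarity:** On $\mathbb Z$, let $G$ have independent values, with variance $\theta_1$ at even sites and $\theta_2$ at odd sites. Every log-likelihood is then a function of $\theta_1$ plus a function of $\theta_2$.

**Large noise:** On $\mathbb Z$, let $k_v(t)=ve^{-|t|}$ with $v\in[1,2]$, and suppose $\sigma^2\le\tanh(1/2)$. Since $\sum_te^{-|t|}e^{i\omega t}\ge\tanh(1/2)$, every nonzero eigenvalue $\kappa_j$ of a correlation matrix of $G$ is at least $\sigma^2$, even with repeated inputs. Up to a constant, $-2\log L$ is a sum of terms $\log(1+u_j)+z_j^2/(1+u_j)$, where $u_j=v\kappa_j/\sigma^2\ge1$ and $z_j$ does not depend on $v$. Each term is convex in $\log v$, so $L$ is log-concave in $\log v$ for all data.

## Proofs

**Gaussian factors.** Throughout, convergence and error bounds are uniform in $\theta$. A *factor* consists of sites $T=(t_1,\dots,t_m)$, possibly repeated, precisions $\lambda\in[0,\infty)^m$, and a vector $h\in\mathbb R^m$. Write $\Lambda=\operatorname{diag}(\lambda)$, let $C=C(\theta)$ be the covariance matrix of $G_T=(G(t_i))_i$, and set

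$$\psi(g)=\exp\big(h^\top g-\tfrac12g^\top\Lambda g\big),\qquad R=C(I+\Lambda C)^{-1}.$$

Gaussian integration gives

$$\ell(\theta):=\log E_\theta\,\psi(G_T)=\tfrac12h^\top Rh-\tfrac12\log\det(I+\Lambda C),\tag{A}$$

and the law of $G_T$ reweighted by $\psi$ is $\mathcal N(Rh,R)$. These formulas remain valid for singular $C$. Since $\det(I+\Lambda C)\ge1$, both $R$ and $\ell$ are smooth in $(C,\lambda,h)$, with bounded derivatives on bounded sets of positive semidefinite $C$, nonnegative $\lambda$, and $h$.

Let $\mathcal C(\Theta)$ be the space of continuous functions on $\Theta$. Let $S\subset\mathcal C(\Theta)$ be the closure of the set of functions $\ell+c$, over all factors and constants. We first prove that $S=\mathcal C(\Theta)$.

**Lemma 1 (Addition).** *$S$ is closed under addition.*

*Proof.* Join two factors after translating the sites of the second by $u$. By stationarity and decay, the joint covariance matrix tends, as $|u|\to\infty$, to the block diagonal matrix formed from the two original ones. For that matrix, (A) is the sum of the two original functions. $\square$

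The quadratic term in (A) has a fixed sign, and it comes with a determinant. The next lemma removes both restrictions.

**Lemma 2 (Cancellation).** *Let $W$ be the closed linear span of the constants and the entries of $R$, over all $T$ and $\lambda$. Then $W\subset S$.*

*Proof.* By Lemma 1 and continuity, it suffices to show that $\operatorname{tr}(BR)\in S$ when all $\lambda_i>0$ and $B$ is symmetric. Dividing $B$ by a positive integer and using Lemma 1 again, we may assume $m\Lambda+2B\succeq0$.

For $s\in[0,2]$, put $R_s=C(I+s\Lambda C)^{-1}$ and $\Delta(s)=\log\det(I+s\Lambda C)$. Then

$$\Delta(0)=0,\qquad \Delta'(s)=\operatorname{tr}(\Lambda R_s).$$

Any positive semidefinite $m\times m$ matrix $H$ is a sum of exactly $m$ matrices $hh^\top$, some possibly zero. Adding the corresponding factors, each with precisions $s\lambda$, gives

$$\tfrac12\operatorname{tr}(HR_s)-\tfrac m2\Delta(s)\in S.\tag{B}$$

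Let $s_j=j/J$ for $0\le j\le2J$. The trapezoid rule on the nodes $s_0,\dots,s_j$ evaluates $\Delta(s_j)=\int_0^{s_j}\Delta'$ with error $O(J^{-2})$, uniformly in $j$. Summing over $j$,

$$\sum_{j=0}^{2J}\Delta(s_j)=\sum_{j=0}^{2J}\omega_j\operatorname{tr}(\Lambda R_{s_j})+O(J^{-1}),$$

where $\omega_0=1$ and $\omega_j=(2J-j+\frac12)/J$ for $j\ge1$. All these weights are positive, and $\omega_J\ge1$.

Apply (B) at $s_j$ with $H=m\omega_j\Lambda$ for $j\ne J$, and at $s_J=1$ with $H=m\omega_J\Lambda+2B$. Each $H$ is positive semidefinite. The resulting elements of $S$ sum to $\operatorname{tr}(BR)+O(J^{-1})$. Now let $J\to\infty$. $\square$

**Spiral walks.** To identify $W$ we need an algebraic fact. Let $x_0,x_1,\dots$ be commuting variables. A *route* for a sequence of integers $u=(u_0,\dots,u_n)$ is a sequence obtained by permuting $u_1,\dots,u_{n-1}$ and keeping the endpoints in place. Define

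$$Q(u)=\sum_{u'}\ \prod_{j=1}^n x_{|u'_j-u'_{j-1}|},$$

where the sum is over the $(n-1)!$ routes $u'$, counted with multiplicity.

**Lemma 3 (Spirals).** *Every monomial of degree $n\ge1$ in $x_0,x_1,\dots$ is a finite linear combination of polynomials $Q(u)$.*

*Proof.* Write the monomial as $x_{d_1}\cdots x_{d_n}$ with $d_1\ge\dots\ge d_n\ge0$. Consider the inward spiral

$$u_0=0,\qquad u_j=u_{j-1}+(-1)^{j-1}d_j .$$

The intervals with endpoints $u_{j-1},u_j$ are nested. Define the *profile* of a route to be its list of step lengths, sorted in decreasing order.

We claim that every route for $u$ has profile lexicographically at most $(d_1,\dots,d_n)$. Given the claim, $Q(u)$ is a positive multiple of our monomial plus monomials of smaller profile. Only finitely many profiles of length $n$ lie below a given one, so induction on the profile proves the lemma.

We prove the claim by induction on $n$. All the points lie in $[0,d_1]$, so no step is longer than $d_1$. Let $r$ be the number of indices with $d_j=d_1$. If $r=n$ we are done, and this covers $n=1$.

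Suppose $r<n$. The points $u_0,\dots,u_r$ alternate between the two ends of $[0,d_1]$. Call these ends $a=u_{r-1}$ and $b=u_r$. The points $u_r,\dots,u_n$ lie within distance $d_{r+1}<d_1$ of $b$, so none equals $a$. Thus $a$ occurs exactly at the indices $r-1,r-3,\dots$.

In any route, an interior occurrence of $a$ touches two steps, and an occurrence at the start touches one. For either parity of $r$, this gives $r$ incidences in total. Every step of length $d_1$ joins $a$ to $b$, so there are at most $r$ such steps. If there are fewer, the profile is strictly smaller than $(d_1,\dots,d_n)$.

If there are exactly $r$, then every neighbor of every occurrence of $a$ is $b$. Delete the initial $a$ if there is one, and successively replace each segment $b,a,b$ by $b$. This removes precisely the $r$ longest steps and leaves a route for $(u_r,\dots,u_n)$. Up to translation and reflection, that sequence is the spiral for $(d_{r+1},\dots,d_n)$. The induction hypothesis applies to it, and the claim follows. $\square$

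**Lemma 4 (Density).** $W=\mathcal C(\Theta)$.

*Proof.* Take sites $t_0,\dots,t_n$. For small $\lambda$ we have $R=C-C\Lambda C+C\Lambda C\Lambda C-\cdots$. The coefficient of $\lambda_1\cdots\lambda_{n-1}$ in $R_{0n}$ is therefore $(-1)^{n-1}$ times

$$P(t_0,\dots,t_n)=\sum_\pi\prod_{j=1}^n k_\theta(t_{\pi(j)}-t_{\pi(j-1)}),$$

where $\pi$ runs over the permutations of $\{0,\dots,n\}$ fixing $0$ and $n$. This coefficient is a uniform limit of forward difference quotients in $\lambda$, so $P\in W$.

Fix lags $a_1,\dots,a_n\in X$ with rational coordinates. They lie in some lattice $\Gamma=\delta\mathbb Z^d\subset X$. We show that $\prod_jk_\theta(a_j)\in W$. If $d=1$, this follows from Lemma 3 on substituting $x_j=k_\theta(j\delta)$.

If $d\ge2$, take an integer $N\ge2$ and define a surjective homomorphism $\phi:\Gamma\to\mathbb Z$ by

$$\phi(\delta z)=z_1+Nz_2+\dots+N^{d-1}z_d.$$

Its kernel $\Gamma_0$ lies in a hyperplane. If $0\ne\delta z\in\Gamma_0$, the first nonzero coordinate of $z$ is divisible by $N$, so the points of $\Gamma_0$ are at least $\delta N$ apart. By volume comparison in the hyperplane, at most $(3\varrho/\delta N)^{d-1}$ of them lie within distance $\varrho\ge\delta N$ of the origin. Summing over dyadic shells and using $\gamma>d-1$,

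$$\sum_{0\ne t\in\Gamma_0}|t|^{-\gamma}=O(N^{-\gamma}).\tag{C}$$

Hence the series $x_j=\sum_{t\in\Gamma:\,\phi(t)=j}k_\theta(t)$ converge absolutely and uniformly. Also $x_{-j}=x_j$, since $k_\theta$ is even. With these values substituted, and any fixed $t_0\in\phi^{-1}(u_0)$,

$$Q(u)=\sum_{t_1\in\phi^{-1}(u_1)}\cdots\sum_{t_n\in\phi^{-1}(u_n)}P(t_0,\dots,t_n).$$

To check this, fix $\pi$ and change variables to the successive differences $t_{\pi(j)}-t_{\pi(j-1)}$. The sum then factors, and converges absolutely and uniformly. Thus $Q(u)\in W$, and Lemma 3 gives $\prod_jx_{\phi(a_j)}\in W$. By (C), $x_{\phi(a_j)}\to k_\theta(a_j)$ as $N\to\infty$, so $\prod_jk_\theta(a_j)\in W$.

We have shown that $W$ contains the algebra generated by the constants and the functions $\theta\mapsto k_\theta(a)$, for rational $a\in X$. By continuity and identifiability, this algebra separates the points of $\Theta$. The Stone-Weierstrass theorem finishes the proof. $\square$

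**Universality.** Lemmas 2 and 4 give $S=\mathcal C(\Theta)$. To prove Proposition 1, it remains to approximate the function $\ell$ of a fixed factor by log-likelihoods, up to constants. After merging repeated sites and perturbing $\lambda$, we may assume that the sites are distinct and all $\lambda_i>0$.

For regression, place $n_i=\lceil\lambda_i\sigma^2\rceil$ observations at $t_i$, with average $z_i=h_i/\lambda_i$. Given $G_T=g$, the likelihood is proportional to $\exp(-\sum_in_i(g_i-z_i)^2/2\sigma^2)$. Up to a constant, this is a factor whose parameters converge to $(\lambda,h)$ as $\sigma\to\infty$, which settles this case.

For the next two cases, let $\psi_\sigma(g)$ be the likelihood given $G_T=g$, divided by its value at $g=0$. We will choose the data so that $\psi_\sigma$ is log-concave, $\nabla\log\psi_\sigma(0)\to h$, and $\psi_\sigma\to\psi$ locally uniformly. The tangent bound at $0$ then gives $\psi_\sigma(g)\le e^{(|h|+1)|g|}$ for large $\sigma$. By Gaussian tail bounds,

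$$\log E\,\psi_\sigma(Y)\longrightarrow\log E\,\psi(Y)\tag{D}$$

uniformly over centered Gaussian vectors $Y$ with bounded covariance. Taking $Y=G_T$ gives the required approximation.

For classification, let $\Phi$ be the standard normal distribution function and $\alpha=\sqrt{2/\pi}$. The function $\Phi$ is log-concave, and $\log(2\Phi(x))=\alpha x-\alpha^2x^2/2+O(|x|^3)$ near zero. Place $n_i^+$ ones and $n_i^-$ zeros at $t_i$, where

$$n_i^\pm=\Big\lfloor\frac{\lambda_i\sigma^2}{2\alpha^2}\pm\frac{h_i\sigma}{2\alpha}\Big\rfloor .$$

These counts are positive for large $\sigma$. The contribution of site $i$ to $\log\psi_\sigma$ is

$$n_i^+\log\big(2\Phi(g_i/\sigma)\big)+n_i^-\log\big(2\Phi(-g_i/\sigma)\big)=h_ig_i-\tfrac12\lambda_ig_i^2+O(\sigma^{-1})$$

on bounded sets. Its derivative at zero is $\alpha(n_i^+-n_i^-)/\sigma\to h_i$.

For the point process, use exposures $w_i=\lambda_i\sigma^2$ and counts $n_i=\lfloor w_i+h_i\sigma\rfloor$. Put $e_i=f(g_i/\sigma)-1$, which equals $g_i/\sigma+O(\sigma^{-2})$ on bounded sets. Site $i$ contributes

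$$n_i\log(1+e_i)-w_ie_i=h_ig_i-\tfrac12\lambda_ig_i^2+O(\sigma^{-1}).$$

The left side is concave in $g_i$, because $f$ is convex and log-concave. Its derivative at zero is $(n_i-w_i)/\sigma\to h_i$.

For density estimation, use the same counts, with base probabilities proportional to $\lambda_i$. The normalization constraint is $Z=0$, where $Z=\lambda^\top G_T$. On this hyperplane, $\prod_i(1+g_i/\sigma)_+^{n_i}$ equals the point process function $\psi_\sigma(g)$ for $f(x)=(1+x)_+$. Hence, up to a constant multiple,

$$L(\theta)=\frac{E_\theta[\psi_\sigma(G_T)\mid Z=0]}{\Pr_\theta(\min_iG(t_i)\ge-\sigma\mid Z=0)}.$$

The denominator tends to one. By (D), $\log L$ tends to $\ell^0=\log E_\theta[\psi(G_T)\mid Z=0]$.

Before reweighting by $\psi$, $Z$ has mean zero and variance $V=\lambda^\top C\lambda$. Afterwards it has mean $M=\lambda^\top Rh$ and variance $V'=\lambda^\top R\lambda$. When these variances are positive, comparing the two densities of $Z$ at zero gives

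$$\ell^0=\ell+\tfrac12\log\frac V{V'}-\frac{M^2}{2V'}.\tag{E}$$

We remove the last two terms by enlarging the factor before choosing the data. For small $\eta>0$, add $\lceil\eta^{-5/2}\rceil$ groups of four sites. In each group, the pairs $(\lambda_i,h_i)$ are

$$\big(\eta,\ \pm\sqrt{7\eta/2}\big),\qquad\big(3\eta,\ \pm\sqrt{\eta/2}\big).$$

First treat each new site as independent of all other sites. With $x=\eta k_\theta(0)$, one group adds

$$\frac{7x/2}{1+x}+\frac{x/2}{1+3x}-\log(1+x)-\log(1+3x)=O(\eta^3)$$

to $\ell$. It adds $20\eta^2k_\theta(0)$ to $V$, the same amount up to $O(\eta^3)$ to $V'$, and nothing to $M$. As $\eta\to0$, the total change in $\ell$ is $O(\eta^{1/2})$, and $V'\to\infty$ while $V-V'$ and $M$ stay bounded. So (E) for the enlarged factor tends to the original $\ell$.

Now fix $\eta$ small, and place the new sites far from each other and from the old ones. By continuity of (E) in $C$, this approximates the independent case as closely as we wish. Finally, let $\sigma\to\infty$. $\square$

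**Estimated mean and noise.** Choose a factor with distinct sites and positive precisions that approximates $F/2$ up to a constant. Join it to a distant translate in which $h$ is replaced by $-h$. Since (A) is even in $h$, the combined factor $(T,\lambda,h)$ approximates $F$ up to a constant.

Put $z=\Lambda^{-1}h$. For a positive diagonal matrix $D$, define

$$q(\theta,D)=\max_\mu\log\mathcal N(z;\mu\mathbf 1,C+D),$$

where $\mathcal N(z;\cdot,\cdot)$ is the normal density. This function is continuous. With $\Sigma=C+\Lambda^{-1}$,

$$q(\theta,\Lambda^{-1})=\text{const}+\ell(\theta)+\frac{(\mathbf 1^\top\Sigma^{-1}z)^2}{2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$

In the block diagonal limit, the two halves cancel in the last numerator and the denominator is positive. We may therefore fix the factor so that $q(\theta,\Lambda^{-1})$ is within $\epsilon/2$ of $F$, up to a constant.

For large $\tau$, let $n_i=\lceil\lambda_i\tau^2\rceil$ and $p=\sum_{i=1}^m(n_i-1)$. Choose $n_i$ outputs at $t_i$ with average $z_i$, such that the total sum of squared deviations from the site averages is $p\tau^2$. Write $\sigma^2=r\tau^2$ and $D_\tau=\operatorname{diag}(\tau^2/n_i)$, so that $D_\tau\to\Lambda^{-1}$. Under the model, the deviations are independent of the site averages. Therefore

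$$\max_\mu\log L=c_\tau-\tfrac p2\rho(r)+q(\theta,rD_\tau),\qquad \rho(r)=\log r+r^{-1}-1,$$

where $c_\tau$ does not depend on $\theta$ or $r$.

The function $\rho$ is nonnegative, vanishes at $1$, and is bounded away from zero outside any neighborhood of $1$. Since $\det(C+rD_\tau)\ge\det(rD_\tau)$ and $-\log r\le\rho(r)+1$, we have

$$q(\theta,rD_\tau)\le\tfrac m2\rho(r)+O(1)$$

uniformly in $r$ and large $\tau$. So, outside any fixed neighborhood of $r=1$, the quantity $-\frac p2\rho+q$ tends uniformly to $-\infty$ as $\tau\to\infty$. Near $r=1$ it is at most $q(\theta,rD_\tau)$, with equality at $r=1$. By uniform continuity of $q$ on compact sets, $\log L^*(\theta)-c_\tau\to q(\theta,\Lambda^{-1})$. This proves Proposition 2. $\square$

**Fixed noise.** After rescaling the outputs and $v$, we may assume $\sigma=1$. The closure of the set of functions $a\log L+c$ with $a>0$ is a convex cone, since we can join distant copies of data sets in any rational proportion. Suppose this cone is not $\mathcal C(\Theta)$. By the Hahn-Banach and Riesz theorems, there is a nonzero finite signed measure $\nu$ on $\Theta$, of total mass zero, such that $\int\log L\,d\nu\le0$ for every data set. We test this inequality on two designs. Write

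$$b_\delta(\theta)=v(1-e^{-\beta\delta})/\delta.$$

First, place $n$ outputs equal to $z$ at input $0$, and $n$ outputs equal to $-z$ at input $\delta>0$. The output vector is an eigenvector of its covariance matrix, with eigenvalue $1+n\delta b_\delta$. Letting $z\to\infty$ gives

$$A(n\delta,\delta)\ge0,\qquad\text{where}\quad A(s,\delta)=\int\frac{d\nu}{1+sb_\delta}.\tag{F}$$

Second, place $n$ zero outputs at each of $m$ inputs spaced $\delta/2$ apart. This gives $\int\log\det(C+n^{-1}I)\,d\nu\ge0$. By the Markov property, $\det C=v(\delta b_\delta)^{m-1}$. Letting $n\to\infty$ and then $m\to\infty$ yields $\int\log b_\delta\,d\nu\ge0$. For $b>0$,

$$\int_0^\infty\Big(\frac1{1+sb}-\frac1{1+s}\Big)\frac{ds}s=-\log b .$$

Since $\nu$ has mass zero, we conclude that

$$\int_0^\infty A(s,\delta)\,\frac{ds}s\le0.\tag{G}$$

The function $b_\delta$ is entire in $\delta$, with $b_0=v\beta$. On some complex disc $|\delta|\le\delta_0$ it is therefore bounded, and its real part is bounded below by a positive constant. Using the zero mass of $\nu$ again, $|A(s,\delta)|\le K\min(s,1/s)$ on this disc, for all $s>0$ and some constant $K$. Cauchy's formula gives

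$$A(s,\delta)=\sum_{j\ge0}A_j(s)\delta^j,\qquad|A_j(s)|\le K\delta_0^{-j}\min(s,1/s),$$

with each $A_j$ continuous.

Suppose that $A_j$ is the first coefficient not identically zero. Taking $\delta=s/n$ in (F), dividing by $\delta^j$, and letting $n\to\infty$ shows that $A_j(s)\ge0$ for every $s>0$. Dividing (G) by $\delta^j$ and letting $\delta\downarrow0$ gives $\int_0^\infty A_j(s)\,ds/s\le0$, by dominated convergence. Together these force $A_j\equiv0$, a contradiction. So $A$ vanishes for all $s>0$ and $|\delta|<\delta_0$.

Expanding $A$ in powers of $s$ now gives

$$\int v^p(1-e^{-\beta\delta})^p\,d\nu=0\qquad(p=1,2,\dots),$$

first for small $\delta$, and then for all $\delta$ by analyticity. Let $\nu_p$ be the $\beta$-marginal of $v^p\nu$, and let $\nu_{p,i}$ be its image under $\beta\mapsto i\beta$. The compactly supported measure $\sum_{i=0}^p(-1)^i\binom pi\nu_{p,i}$ has zero Laplace transform, so it is zero.

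If $\nu_p\ne0$, let $\beta_0>0$ be the least point of its support. Only the term $i=1$ can charge $(0,2\beta_0)$, so $\nu_p$ vanishes on that interval, which is impossible. Thus every $\nu_p$ is zero, and $v\nu$ annihilates all polynomials in $(v,\beta)$. It follows that $\nu=0$. This contradiction proves Proposition 3. $\square$

## Discussion

The mean and the covariance of a Gaussian process behave very differently as hyperparameters. For a fixed kernel and noise level, the argument of (1) gives log-concavity in the mean for regression, classification and the warped point process models. Our results do not affect this, or the log-concavity of predictive densities. For an admissible covariance family with unrestricted noise level, however, any property that holds for all log-likelihoods and is preserved under uniform limits and addition of constants must hold for every continuous function. Guarantees on the shape of the likelihood for these families must therefore restrict the design, the outputs, or the noise level.

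The data sets constructed here use repeated inputs and widely separated clusters, and we give no bound on their size. They do not describe typical samples from a well-specified model. Two questions remain open: how many observations are needed to approximate a given function, and which families on $\mathbb R^d$, other than the Ornstein-Uhlenbeck family, satisfy the conclusion of Proposition 3 at every noise level.
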